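# What double perturbations reveal about signaling networks with few negative contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Linear effects models (LEMs) with positive contributions are identified by perturbing single genes and pairs. With contributions of both signs, triples may be needed. We ask how much information is lost in pair data when only $q$ of the $n$ contributions are negative.

**Results:** We consider acyclic LEMs with nonzero contributions and exact mean values of one phenotype. Pair data always determine the network if and only if $q\le 1$, and always determine the contributions if and only if $q\le 2$. For $q\ge4$ they can leave the sign of a contribution undetermined. At most $2^{2q^2+q}$ models share the same pair data, however large the network, and $2^{(1-o(1))q\log_2 q}$ models can do so. Listing them is fixed-parameter tractable in $q$. For unrestricted $q$, deciding whether any model fits is NP-complete. Unless NP = RP, no polynomial-time algorithm recovers all those models that pair data do identify.

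**Supplementary information:** Complete proofs follow the references.

## 1 Introduction

In a linear effects model, perturbing a gene also perturbs everything downstream of it, and the expected phenotype is the sum of the contributions of the perturbed genes. Szczurek and Beerenwinkel (2016) introduced these models with positive contributions and proved that single and double perturbations identify them. Tiuryn and Szczurek (2019) admitted negative contributions. They proved that adding triples restores identifiability, and that pairs suffice for up to five genes. They also exhibited two six-gene networks that pairs cannot separate, and suggested studying the resulting equivalence classes.

Their example has two conspicuous features. Exactly two contributions are negative, and each gene has the same contribution in both networks. Are these accidents? More generally, is the ambiguity of pair data governed by the size of the network, or only by the number $q$ of negative contributions? A few negative genes can be downstream of all the others, so they can affect almost every measurement.

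Related work treats other kinds of data. Gross and Blüthgen (2020) study identifiability of interaction strengths on a given topology. Textor *et al.* (2015) describe the DAGs compatible with a pattern of common ancestors, a setting without weights or cancellation. The LEM phenotype is a signed coverage function, but the reconstruction methods of Chakrabarty and Huang (2012) and Wendler *et al.* (2021) query large, adaptively chosen sets. To our knowledge, neither the size of the equivalence classes of LEMs nor the complexity of learning signed LEMs from pairs has been studied.

Here we show that $q$ alone bounds the ambiguity. We determine the values of $q$ at which the network and the contributions cease to be identifiable, and show that for $q=2$ the six-gene example is the only obstruction. We also find a second role for triple perturbations: they make learning computationally easy, whereas pairs leave it hard even when they determine the model.

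## 2 Linear effects models under single and double perturbations

A *LEM* is a pair $M=(\mathcal G,\beta)$, where $\mathcal G$ is a transitively closed DAG on an $n$-element set $V$, and $\beta_a\ne0$ is the real *contribution* of node $a$. We work with exact means and omit the noise parameter. A node is *positive* or *negative* according to the sign of its contribution.

Let $V_a=\{a\}\cup\{b: a\to b\}$. If $b\in V_a$, we say that $b$ is *below* $a$ and $a$ is *above* $b$. A *leaf* is a node with $V_a=\{a\}$. A set is *closed* if it contains $V_a$ whenever it contains $a$. The *weight* of a set $Z$ is $\beta(Z)=\sum_{a\in Z}\beta_a$. Perturbing $X\subseteq V$ gives the mean phenotype

$$f(X)=\beta\Big(\bigcup_{a\in X}V_a\Big).$$

Two LEMs on $V$ are *equivalent* if their means agree whenever $|X|\le2$. A LEM is *identified by pairs* if no other LEM is equivalent to it. As in Proposition 1 of Tiuryn and Szczurek (2019), these means carry the same information as the *pair matrix*

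$$P_{ab}=f(\{a\})+f(\{b\})-f(\{a,b\})=\beta(V_a\cap V_b).$$

A LEM with pair matrix $P$ is a *realization* of $P$.

We have $P=S\,\mathrm{diag}(\beta)\,S^{T}$, where the design matrix $S$ of single perturbations is unitriangular in a suitable order. This factorization is classical (Lindström, 1969; Wilf, 1968). Sylvester's law of inertia gives the following.

**Proposition 1.** A pair matrix is nonsingular. Its number $q$ of negative eigenvalues equals the number of negative nodes in each of its realizations.

Thus $q$ can be read from the data. Replacing $\beta$ by $-\beta$ shows that the results below also hold with the two signs exchanged.

**Example 1 (towers).** Split the nodes into two-element *layers*, and give each layer $B$ a sign $\varepsilon(B)=\pm1$. The *tower matrix* has $T_{ab}=1-\varepsilon(B)$ if $\{a,b\}$ is the layer $B$. All other entries, including the diagonal, equal $1$.

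A *stacking* orders the layers from bottom to top with alternating signs, starting with $+1$. Each node points to all nodes in lower layers and contributes the sign of its layer. The layers under a positive layer have total weight $0$, and those under a negative layer have total weight $2$. Hence every stacking realizes $T$. With $h+1$ positive and $h$ negative layers, this gives $h!\,(h+1)!$ equivalent models.

### 2.1 Identifiability with few negative contributions

**Theorem 1.** Let $M\ne M'$ be equivalent LEMs with $q\le2$. Then $q=2$, and the two models have the same contribution vector. Moreover, after common leaves have been deleted for as long as possible, some six nodes form a closed set in both models. On this set, up to a positive factor in the contributions, the models are the two stackings of a three-layer tower.

In particular, the example of Tiuryn and Szczurek is a three-layer tower, and the equality of its contributions is forced. One more negative node changes this.

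**Example 2.** For an integer $k\ge0$ with $k\neq2$, consider the following LEM on $7+k$ nodes.

| Node $a$ | $\beta_a$ | Other nodes of $V_a$ |
|---|---|---|
| $x_1,x_2$ | $1$ | none |
| $w_1,w_2$ | $-1$ | $x_1,x_2$ |
| $t$ | $-1$ | $x_1$ |
| $o_1,\dots,o_k$ | $1$ | $t,w_1,x_1,x_2$ |
| $y_1$ | $1$ | $w_1,w_2,x_1,x_2$ |
| $y_2$ | $2-k$ | all except $y_1$ |

Four rows of its pair matrix are as follows.

| | $x_1$ | $x_2$ | $y_1$ | $y_2$ | $w_i$ | $t$ | $o_j$ |
|---|---|---|---|---|---|---|---|
| $x_1$ | 1 | 0 | 1 | 1 | 1 | 1 | 1 |
| $x_2$ | 0 | 1 | 1 | 1 | 1 | 0 | 1 |
| $y_1$ | 1 | 1 | 1 | 0 | 1 | 1 | 1 |
| $y_2$ | 1 | 1 | 0 | 1 | 1 | 0 | 1 |

The matrix is therefore unchanged when we simultaneously exchange $x_1$ with $y_1$ and $x_2$ with $y_2$. The relabeled model is equivalent to the original, but in it $y_2$ contributes $1$ instead of $2-k$. For $k=0$ we have $q=3$, and the contributions differ. For $k\geq3$ we have $q=4$, and they have opposite signs, with an arbitrarily large ratio.

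Adding isolated negative nodes extends both examples to larger $q$.

**Corollary 1.** Pair data determine the graph of every LEM with $q$ negative nodes if and only if $q\le1$. They determine the contributions of every such LEM if and only if $q\le2$. For each $q\ge4$, they can fail to determine the signs.

### 2.2 The number of equivalent models

Let $N(n,q)$ be the largest size of an equivalence class of LEMs with $n$ nodes, of which $q$ are negative.

**Theorem 2.** With $r=\min(n,2^q)$,

$$N(n,q)\le (2r^2)^q\le 2^{2q^2+q}.$$

If $n\ge2q+2$ and $h=\lfloor q/2\rfloor$, then $N(n,q)\ge h!\,(h+1)!$.

Consequently, $\log N(n,q)=\Theta(q\log q)$ in the range $2q+2\le n\le q^{O(1)}$.

Any two distinct equivalent models differ on some triple (Tiuryn and Szczurek, 2019, Theorems 1 and 3). Adding one separating triple at a time, we can distinguish all members of a class of size $N$ with at most $N-1$ triples.

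**Corollary 2.** Given the exact pair data of a LEM, one can choose a single batch of fewer than $2^{2q^2+q}$ triple perturbations whose exact means identify it. This bound does not depend on $n$.

## 3 Learning the network structure

With all triples available, the following constructive form of the theorem of Tiuryn and Szczurek finds the graph in $O(n^3)$ comparisons.

**Proposition 2.** For $a\ne b$, we have $a\to b$ if and only if $f(\{a,b,c\})=f(\{a,c\})$ for all $c\in V$.

With pairs alone, the running time is polynomial for each fixed $q$, with an exponent independent of $q$.

**Theorem 3.** Given a symmetric $n\times n$ matrix with $q$ negative eigenvalues, all its realizations can be listed with $(2s^2)^q\,n^{O(1)}$ arithmetic operations and comparisons, where $s=\min(n,2^{q+2^q})$.

Without a bound on $q$, the realizations of a matrix can encode the solutions of an arbitrary Boolean circuit.

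**Theorem 4.** From a Boolean circuit of size $m$, one can construct in polynomial time an integer matrix of order $O(m)$ whose realizations are in bijection with the satisfying inputs. The bijection is computable in polynomial time in both directions, and all contributions lie in $\{\pm1,\pm4\}$. Consequently:

1. Deciding whether an integer matrix has a realization is NP-complete, and counting the realizations is #P-complete.
2. Deciding whether a given LEM with integer contributions is identified by pairs is coNP-complete.
3. Unless NP = RP, no polynomial-time algorithm recovers from exact pair data every LEM that is identified by pairs and has contributions in $\{\pm1,\pm4\}$.
4. Under the exponential time hypothesis, no algorithm decides realizability in time $2^{o(q)}$ times a polynomial in the input size.

## 4 Discussion and conclusions

The number of negative contributions connects the two earlier identifiability theorems for LEMs. One negative node costs nothing. Two can hide the direction of a cascade, three the size of a contribution, and four its sign. For any fixed number, boundedly many models fit the pair data, they can be listed in polynomial time, and boundedly many triples decide between them.

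Theorem 4 also limits greedy and other heuristic searches. Under its complexity assumption, no polynomial-time search can always recover the model from pair data, even when the data are noiseless and the answer is unique.

Three questions remain unresolved. We have not decided whether signs are identifiable for $q=3$. For unrestricted $n$, our bounds on $\log N(n,q)$ have orders $q\log q$ and $q^2$, and we do not know the true order. Finally, the factor depending on $q$ in Theorem 3 is doubly exponential, while Theorem 4 excludes only a subexponential factor. Our analysis does not cover noise or errors in the predicted off-targets.

## Supplementary Material

### S1 Leaves and candidates

A node $x$ is a *candidate* of a symmetric matrix $P$ if $P_{xx}\ne0$ and every entry of row $x$ is $0$ or $P_{xx}$. The *candidate graph* $\Gamma$ joins distinct candidates $x,y$ when $P_{xy}\ne0$. Adjacent candidates have equal diagonal entries.

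To *peel* a candidate $x$ is to delete its row and column and replace the other entries by $P_{ab}-P_{ax}P_{xb}/P_{xx}$. Peeling several nodes in turn produces a Schur complement, which depends only on the set peeled.

For the rest of this section, fix a realization $M$ of $P$.

**Lemma 1.**

1. Every leaf $x$ is a candidate, with $P_{xa}=\beta_x$ if $x\in V_a$ and $P_{xa}=0$ otherwise. In particular, the leaves are independent in $\Gamma$.
2. Peeling a leaf $x$ gives the pair matrix of $M-x$. The model $M$ is determined by $P$, $x$ and $M-x$.
3. For every node $a$, some leaf $x$ has $P_{xa}\ne0$. If $P_{ab}\ne0$, some leaf $x$ has both $P_{xa}\ne0$ and $P_{xb}\ne0$.

*Proof.* The first claim follows from $V_x=\{x\}$. It shows that row $x$ gives $\beta_x$ and all edges into $x$, and that peeling subtracts $\beta_x$ exactly when $x\in V_a\cap V_b$. For the last claim, every nonempty closed set contains a leaf. ∎

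Call a node $m$ *low* if it is negative and all other nodes of $V_m$ are leaves. Negative leaves are low.

**Lemma 2.** Let $y$ be a candidate and $\alpha=P_{yy}$.

1. Every $c\in V_y$ has $P_{cc}\in\{0,\alpha\}$ and $\beta_c\in\alpha\mathbb Z$. Leaves in $V_y$ contribute $\alpha$.
2. If $c\in V_y$ is not a leaf, then $V_c$ contains a low node.

*Proof.* For $c\in V_y$ we have $P_{cc}=\beta(V_c)=P_{cy}\in\{0,\alpha\}$. The rest of the first claim follows by induction upward from the leaves.

If $\alpha<0$, any leaf in $V_c$ is low. Let $\alpha>0$. If $d\in V_y$ and $V_d$ has no negative node, then $d$ is a leaf, because $V_d$ has weight at most $\alpha$ and contains a leaf contributing $\alpha$. So $V_c$ contains a negative node, and a minimal negative node in $V_c$ is low. ∎

Let $\nu(y)$ be the set of negative nodes in $V_y$.

**Lemma 3.** If $y\ne y'$ are candidates with $\nu(y)=\nu(y')$, then $P_{yy}>0$, $P_{yy'}=0$, and $V_y\setminus\{y\}=V_{y'}\setminus\{y'\}$.

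*Proof.* If $\nu(y)=\emptyset$, both are positive leaves by Lemma 2. Otherwise they lie above a common leaf, so $P_{yy}=P_{y'y'}=\alpha$, say. Then

$$P_{yy'}=\alpha-\beta(V_y\setminus V_{y'})=\alpha-\beta(V_{y'}\setminus V_y).$$

Both set differences consist of positive nodes, and at least one is nonempty. Hence $P_{yy'}<\alpha$, which forces $P_{yy'}=0<\alpha$. Each difference now has weight $\alpha$, and its contributions are positive integer multiples of $\alpha$. Each is therefore a single node, necessarily $y$ and $y'$, respectively. ∎

### S2 Proof of Theorem 1

Peel common leaves for as long as possible. By Lemma 1, the peeled nodes have equal contributions, and the remaining models are still distinct and equivalent. We may thus assume that the leaf sets $L$ of $M$ and $L'$ of $M'$ are disjoint. Primes refer to $M'$, and each step also holds with the models exchanged.

*Step 1: all leaves are positive.* Suppose $y\in L'$ has $P_{yy}<0$, and take $x\in L\cap V_y$. Then $P_{xx}<0$. Lemma 3 gives $\nu(y)\ne\nu(x)=\{x\}$, so $M$ has two negative nodes and both lie in $\nu(y)$. By Lemma 3 again, $y$ is the only negative leaf of $M'$. Symmetrically, $x$ is the only negative leaf of $M$.

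If $P_{xc}\ne0$, some leaf of $M'$ has nonzero entries at both $x$ and $c$. This leaf is adjacent to $x$, so it is negative and equals $y$. Thus $P_{yc}\ne0$, and the converse holds by symmetry. Rows $x$ and $y$ are then equal, contradicting Proposition 1.

*Step 2: if $y\in L'$ and $m\in V_y$ is low in $M$, then $P_{mm}=P_{yy}$.* Otherwise $P_{mm}=0$. Choose $y_2\in L'$ with $P_{my_2}\ne0$. Then $m\notin V_{y_2}$, so Lemma 2 gives $\nu(y_2)=\{m_2\}$ for a low node $m_2\ne m$.

The set $V_y\cap V_{y_2}$ contains $V_m\cap V_{y_2}\neq\emptyset$ and has weight $P_{yy_2}=0$. It therefore contains $m_2$, as its only negative node. This gives $P_{m_2m_2}\le0$, and so $P_{m_2m_2}=0$. Repeating the argument with $(m_2,y_2)$ in place of $(m,y)$ yields $y_3$ such that $V_{y_2}\cap V_{y_3}$ contains the other negative node, $m$. This contradicts $m\notin V_{y_2}$.

Step 2 has two consequences. Such a low node lies above at least two leaves. Also, a nonempty closed subset of $V_y$ of weight zero contains two negative nodes, since it contains a low node $m$ and $\beta(V_m)>0$.

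*Step 3: the nodes of $L'$ have the same proper descendants in $M$.* Take $x\in L$. The set $V'_x$ contains a low node of $M'$, and hence two leaves $y_1,y_2\in L'$. So $Z=V_{y_1}\cap V_{y_2}$ contains $x$ and has weight zero. Thus $q=2$, and $Z$ contains both negative nodes of $M$.

For any other $y\in L'$, the set $V_y\cap V_{y_1}$ contains a negative node and has weight zero, so it too contains both. By Lemma 3, $V_y=Z\cup\{y\}$ for every $y\in L'$. Symmetrically, $V'_x=Z'\cup\{x\}$ for every $x\in L$, where $\beta'(Z')=0$.

Lemma 1(3) gives $L\subseteq Z$ and $L'\subseteq Z'$. All nodes of $L\cup L'$ therefore have the same contribution in both models, and we scale it to $1$. For $c\in Z$ we have $P_{cy}=P_{cc}$ for every $y\in L'$, so $P_{cc}=1$ by Lemma 1(3). The same holds for $c\in Z'$.

*Step 4: $Z\setminus L=Z'\setminus L'$.* Let $c\in Z'\setminus L'$. In $M'$ it lies above a low node, so $P_{cy}=1$ for at least two $y\in L'$. In $M$,

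$$P_{cy}=\beta(V_c\cap Z)+\mathbf 1[y\in V_c]\qquad(y\in L').$$

If $V_c$ met $L'$, it would contain $Z$, and hence two nodes of $L'$. Since all nodes outside $Z$ are positive, this would give $P_{cc}\ge2$.

So $P_{cy}=\beta(V_c\cap Z)=1$ for all $y\in L'$. It follows that $c$ lies above all of $L'$ in $M'$. Also $\beta(V_c\setminus Z)=0$, so $c\in Z$. As $Z'$ is disjoint from $L$, symmetry gives $Z\setminus L=Z'\setminus L'=:W$. Each node of $W$ lies above all of $L$ in $M$.

*Step 5: the three layers have size two.* We have $\beta(V_c\cap W)=1-|L|$ for each $c\in W$, and $\beta(W)=-|L|$. By induction, all contributions in $W$ are multiples of $|L|-1$. Hence $|L|-1$ divides $|L|$, so $|L|=2$.

Minimal nodes of $W$ now contribute $-1$. If there were just one, then either $\beta(W)=-1$ or a minimal node among the rest would contribute zero. So there are two. They account for both negative nodes and for the whole weight $-2$, so $W$ has no other nodes. The same applies in $M'$.

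Thus $L\cup W\cup L'$ is the required tower. Peeling it leaves equivalent models without negative nodes. These coincide, since we have shown that distinct equivalent models need two negative nodes. Hence $\beta=\beta'$. ∎

### S3 Proof of Theorem 2

The lower bound is Example 1, with isolated nodes added.

For the upper bound, fix any one realization of $P$ as a reference. Partition the candidates into *classes* according to $\nu(y)$ in this realization, and order the classes by nondecreasing $|\nu(y)|$. There are at most $r$ classes.

**Lemma 4.** Each class is independent in $\Gamma$, and its members have the same neighbors in earlier classes. There are at most $r$ candidates with negative diagonal entry, and at most $r2^r$ distinct neighborhoods in $\Gamma$.

*Proof.* Independence and the bound on negative diagonal entries follow from Lemma 3. Let $y,y'$ share a class, and let $u$ belong to an earlier class. Neither $y$ nor $y'$ lies in $V_u$, since otherwise $\nu(u)\supseteq\nu(y)$. Lemma 3 gives $V_u\cap V_y=V_u\cap V_{y'}$, so $P_{uy}=P_{uy'}$. The neighborhood of a candidate is therefore determined by its class and by the set of later classes to which it is adjacent. ∎

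For a set $R$ of candidates, let $I(R)$ be the set of candidates with no neighbor in $R$. Call $R$ a *seed* if both $R$ and $I(R)$ are independent. These notions depend only on $P$.

**Lemma 5.**

1. If a realization has $k$ low nodes, then its leaf set is $I(R)$ for some seed $R$ with $|R|\le k$.
2. For $k\ge1$, nonempty seeds of size at most $k$ give at most $r^k$ different sets $I(R)$.

*Proof.* For the first claim, form $R$ by choosing one leaf below each low node. No leaf has a neighbor in $R$. By Lemma 2, every other candidate lies above a low node, so it has a neighbor in $R$.

For the second claim, it suffices to show that two seeds $R,R'$ meeting the same classes have $I(R)=I(R')$. Suppose $u\in R$ and $u'\in R'$ are adjacent. Their classes differ, and by symmetry we may assume that the class of $u'$ is later. The seed $R$ also contains a member of that class. By Lemma 4 this member is adjacent to $u$, contradicting the independence of $R$.

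Hence $R\subseteq I(R')$. Since $I(R')$ is independent, it follows that $I(R')\subseteq I(R)$. Symmetry gives equality. ∎

Keep $r$ fixed. We show, by induction on the number of nodes, that a pair matrix with at most $n$ nodes and $j\le q$ negative eigenvalues has at most $(2r^2)^j$ realizations. The empty matrix has one.

If $\Gamma$ has no edges, every candidate is a leaf in every realization, because a candidate that is not a leaf is adjacent to a leaf below it. Peel a candidate and apply induction.

Otherwise, each realization has some number $k\ge1$ of low nodes, and every seed is nonempty. For a given $k$, Lemma 5 leaves at most $r^k$ choices for the leaf set. Peel these leaves. The remaining low nodes become negative leaves. Their number is $k$ minus the number of negative leaves just peeled, so Lemma 4, applied to the new matrix, leaves at most $r^k$ choices for them. Peel these as well.

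Exactly $j-k$ negative nodes remain. By Lemma 1(2), the two choices and the remaining model determine the realization. The number of realizations is therefore at most

$$\sum_{k=1}^{j}r^{2k}(2r^2)^{j-k}<(2r^2)^j.\qquad∎$$

### S4 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* We have

$$f(\{a,b,c\})-f(\{a,c\})=\beta\big(V_b\setminus(V_a\cup V_c)\big),$$

which vanishes if $a\to b$. Otherwise $D=V_b\setminus V_a$ is nonempty. Taking $c=a$ gives $\beta(D)$, and taking $c$ minimal in $D$ gives $\beta(D)-\beta_c$. These cannot both be zero. ∎

*Proof of Theorem 3.* We follow the recursion of Section S3 without a reference realization. Abandon a branch if its matrix is nonempty and has no candidates, more than $r$ candidates with negative diagonal entry, or more than $s$ distinct neighborhoods in $\Gamma$. By Lemmas 1 and 4, such a matrix has no realization.

If $\Gamma$ has no edges, peel a candidate. Otherwise, let $j$ be the current number of negative eigenvalues, and branch over $k=1,\dots,j$ as follows.

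1. Choose a $k$-tuple of neighborhoods, with repetition allowed. Let $I$ be the set of candidates outside their union.
2. If $I$ is nonempty and independent, and has $k_1\le k$ negative diagonal entries, peel it. Otherwise abandon the branch.
3. In the new matrix, choose $k-k_1$ independent candidates with negative diagonal entries. Peel them and continue recursively.

Peeling one of several independent candidates does not change the remaining entries in the rows of the others, so these steps are well defined. Since $I(R)$ depends only on the neighborhoods of the nodes of $R$, Lemma 5 shows that every realization is reached.

A step with parameter $k$ has at most $s^kr^k\le s^{2k}$ outcomes and, by Sylvester's law, reduces $j$ by $k$. The recurrence of Section S3 thus bounds the number of branches by $(2s^2)^q$. Each branch takes polynomially many operations.

On a completed branch, let $\beta_x$ and $A_x$ be the diagonal entry and the row support of $x$ at the moment it is peeled. Then $P=\sum_x\beta_x\mathbf 1_{A_x}\mathbf 1_{A_x}^T$. The edges $a\to x$ for $a\in A_x\setminus\{x\}$ form a DAG. Output it, together with $\beta$, if it is transitively closed, and remove duplicates. ∎

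### S5 Proof of Theorem 4

We first show that a tower keeps its structure when other nodes are attached to it. Let $T$ be a tower matrix on $U\subseteq V$. An *attachment* is a map $\pi:V\to U\cup\{*\}$ that fixes each node of $U$. Put $T^\pi_{ab}=T_{\pi(a)\pi(b)}$, read as zero if either index is $*$, and put $V_*=\emptyset$.

**Lemma 6.** Let $P=\lambda T^\pi+P^\circ$ with $\lambda\ne0$. Suppose that the rows and columns of $P^\circ$ indexed by $U$ vanish, and that $P^\circ_{aa}\ge4|\lambda|$ whenever $a\notin U$ and $\pi(a)\ne*$. Then in every realization of $P$, the set $U$ is closed and carries a stacking with contributions multiplied by $\lambda$. Moreover, $V_a\cap U=V_{\pi(a)}$ for all $a$.

*Proof.* We use induction on the number of layers, the case $U=\emptyset$ being trivial. Let $x$ be a leaf below some $u\in U$, so that $P_{xx}=P_{xu}\ne0$. If $x\notin U$, then $\pi(x)\ne*$ and $P_{xx}\ge3|\lambda|>|P_{xu}|$, which is impossible. Thus every leaf below a node of $U$ lies in $U$.

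A node of a negative layer has both $\lambda$ and $2\lambda$ in its row, so it is not a candidate. Hence $x$ belongs to a positive layer $B=\{x,x'\}$. All nodes of $U\setminus B$ lie above $x$, so none of them is a leaf. The node $x'$ does not lie above $x$, so it must itself be a leaf.

The rows of $x$ and $x'$ show that both contribute $\lambda$ and that $V_a\cap B=V_{\pi(a)}\cap B$ for all $a$. Peeling them leaves the matrix $-\lambda\widetilde T^{\tilde\pi}+P^\circ$ on $V\setminus B$. Here $\widetilde T_{ab}=2-T_{ab}$ is the tower matrix on $U\setminus B$ with all signs reversed, and $\tilde\pi$ is $\pi$ with values in $B$ replaced by $*$. The induction hypothesis applies to this matrix. ∎

*From circuits to constraints.* We use not-all-equal (NAE) constraints (Schaefer, 1978) on literals of three distinct variables, with one special variable $z_0$ required to be false. Encoding such constraints by linear orders is in the spirit of Opatrny (1979).

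The constraint $\mathrm{NAE}(u,v,z_0)$ expresses $u\vee v$. Two such disjunctions can copy a variable or force a literal to be true. A gate $z=u\wedge v$ is expressed by $\mathrm{NAE}(u,v,\neg z)$ together with $u\vee\neg z$ and $v\vee\neg z$. A circuit thus becomes a system of $O(m)$ constraints whose solutions correspond bijectively to its satisfying inputs.

*The matrix.* We introduce three kinds of nodes.

- Each constraint $C$ has a tower $T_C$ on a set $U_C$, with three positive and two negative layers. Mark one node in each layer: $c_1,c_2,c_3$ in the positive layers and $d_1,d_2$ in the negative ones.
- Each variable $z\ne z_0$ has a *switch*, which is a tower with positive layers $A_z,B_z$ and one negative layer $W_z$. We read $z$ as true if $A_z$ is below $B_z$.
- There are two *chains*, $a_0\to b_0$ and $a_1\to b_1$, with unit contributions. Put $A_{z_0}=\{a_0\}$, $B_{z_0}=\{b_0\}$ and $W_{z_0}=\emptyset$, so that $z_0$ reads as false.

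Let $Q$ be the block diagonal matrix formed by the pair matrices of the switches and chains, extended by zeros on the sets $U_C$.

For $C=\mathrm{NAE}(\ell_1,\ell_2,\ell_3)$, define an attachment $\pi_C$ to $U_C$ as follows, with indices modulo $3$.

- If $\ell_i=z$, send $A_z\cup W_z$ to $c_i$ and $B_z$ to $c_{i+1}$. If $\ell_i=\neg z$, exchange these two images.
- Send $b_1$ to $d_1$ and $a_1$ to $d_2$.
- Send all remaining nodes outside $U_C$ to $*$.

Finally, set

$$P=\sum_C T_C^{\pi_C}+4Q.$$

*Realizations give solutions.* Lemma 6 applies to each $U_C$ with $\lambda=1$. In any realization, $U_C$ is therefore closed and stacked, and $V_a\cap U_C=V_{\pi_C(a)}$. Deleting all the sets $U_C$ leaves a realization of $4Q$. By Lemma 6 with $\lambda=4$, each switch is stacked and has no edges to or from the other remaining nodes. The two chains are then determined by Theorem 1.

If $a\to b$ within a switch or a chain, transitivity gives $V_{\pi_C(b)}\subseteq V_{\pi_C(a)}$ for every $C$. These inclusions say exactly that

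$$d_1\text{ is below }d_2,\qquad\text{and}\qquad c_i\text{ is below }c_{i+1}\iff \ell_i\text{ is true}\quad(i=1,2,3).\tag{S1}$$

Under (S1), the six linear orders of $c_1,c_2,c_3$ correspond bijectively to the six nonconstant triples of truth values. So the switches satisfy every constraint, and they determine the whole realization.

*Solutions give realizations.* Given a solution, stack the switches accordingly and stack each $U_C$ as (S1) prescribes. Multiply the contributions of the switches and chains by $4$, and let each of their nodes $a$ point to all of $V_{\pi_C(a)}$, for every $C$. By (S1) this DAG is transitively closed. Summing $\beta(V_a\cap V_b)$ over the towers, switches and chains gives $P$.

*Consequences.*

1. A DAG determines its contributions from the diagonal of $P$ through a unitriangular system. Realizations therefore have polynomial size and can be checked in polynomial time. Hardness follows from the bijection.
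2. The same observation gives membership in coNP. Given a circuit $F(x)$, apply the construction to $(w\wedge F(x))\vee(\neg w\wedge[x=0])$. The satisfying input with $w=0$ and $x=0$ gives a LEM, which is identified by pairs exactly when $F$ is unsatisfiable.
3. Such an algorithm would find the solution of every uniquely satisfiable formula in polynomial time. This implies NP = RP (Valiant and Vazirani, 1986).
4. Under the exponential time hypothesis, 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo *et al.*, 2001). Our matrix has $q\le n=O(m)$. ∎
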